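# An Invariance Theorem for the Predictive Complexity of Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**—The number of errors made by a universal Turing machine in predicting an individual binary sequence is considered. The machine forecasts by Cover's rule, which sums the algorithmic probabilities of all finite continuations, and randomizes its guess near a tie. It is proved that on every sequence of length $n$, the expected number of errors is independent of the machine up to $O(\sqrt n\log^2 n)$. More generally, two lower semicomputable priors on finite strings that compress a sequence to within $r$ bits of its Kolmogorov complexity incur the same loss on it, up to $O(\sqrt{n(r+\log n)\log^3 n})$, under every computable, bounded, Lipschitz proper loss. For a universal prior, this loss is at most that of any fixed computable forecaster plus $O(\sqrt n\log^2 n)$. Finally, every sequence is shown to possess a distribution of conditional probabilities that determines, to the same accuracy, both its Kolmogorov complexity and its predictive complexity.

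**Index Terms**—Predictive complexity, Kolmogorov complexity, algorithmic probability, individual sequences, proper loss functions.

## I. INTRODUCTION

Suppose that two observers, each with a different universal computer, watch the same arbitrary binary sequence. Each weighs the continuations of the past by their algorithmic probabilities and guesses the next bit accordingly. If they were asked to compress the sequence, their results would nearly agree. This invariance is what makes Kolmogorov complexity a property of the sequence. Here, however, they are charged for wrong guesses. Do they make the same number of errors, and is that number as small as an algorithm can make it?

The question comes from Feder, Merhav, and Gutman [1]. Having shown that finite-state (FS) predictability is not a function of FS compressibility, they proposed the error frequency of a universal Turing machine as a new *predictive complexity*. They did not specify how the machine should predict, and gave no invariance theorem. We let it use Cover's universal gambling scheme [2], followed by the randomized rule of [1].

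There are reasons to expect that no invariance theorem exists. Algorithmic probability is defined only up to a constant factor, and a constant factor can reverse a guess. For data from a computable source, universal forecasts converge to the true probabilities and loss bounds follow [3], [4]. On individual sequences convergence can fail [5], and we shall see that two universal priors can disagree sharply at a fifth of all time instants. Nor does a short code guarantee good guesses, as is known for forecasts based on monotone complexity [6] and for misspecified Bayesian classifiers [7].

The closest positive result is due to Vovk [8]. If a *computable* forecaster has optimal logarithmic loss on a sequence, up to a constant, then it is optimal there for every computable proper mixable loss. Dawid's theory of calibrated forecasts [9] is similar in spirit. Both concern sequences that admit a good computable forecaster. For arbitrary sequences, Solomonoff's normalized predictor is known to learn exceptionless computable patterns on selected bits [10]; see also [11]. Another line of work builds, separately for each loss, a least semicomputable bound on attainable loss [12], [13], or an aggregate of computable experts [14], [15]. These constructions do not say what algorithmic probability itself achieves.

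We prove three results for all finite binary sequences and for bounded proper losses with polynomially bounded Lipschitz constants. The losses must be computable in the first two results, and independent of the past in the third. Prediction errors are covered by all three.

First, all lower semicomputable priors that compress a sequence nearly optimally incur nearly the same loss on it (Theorem 2). Second, a semicomputable Lipschitz inequality among the losses and the code length that holds for most sequences, under a universal prior, holds up to a small term for every sequence (Theorem 3). Optimality against computable forecasters follows (Theorem 4). Third, the complexities of any sequence are nearly those of a source with a suitable distribution of conditional probabilities (Theorem 5).

The main tool is a maximal inequality for growing priors (Theorem 1). Although the forecasts keep changing while a prior is enumerated, their total loss hardly changes on most strings. Two limitations should be noted. The universal forecasts are computable only in the limit, and indeed no computable predictor competes with all computable ones [15]. Also, our priors live on finite strings, and no claim is made about the monotone semimeasure of Solomonoff and Levin.

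## II. PREDICTIVE COMPLEXITY

Write $|x|$ for the length of a binary string, $x^t$ for its first $t$ bits, and $v\preceq y$ if $v$ is a prefix of $y$. Throughout, $n=|x|\ge3$, $\log=\log_2$, and $\sup\emptyset=0$. Constants may depend on the priors and the family of losses, but never on $x$.

A *prior* is a nonnegative lower semicomputable function $m$ on finite strings with $\sum_y m(y)\le1$. It is *universal* if it dominates every prior up to a constant factor. Let $K$ denote prefix complexity. By the coding theorem [16], $2^{-K}$ is a universal prior. Thus every nonnegative, summable, lower semicomputable $w$ satisfies

$$w(x)=O(2^{-K(x)}).\tag{1}$$

The *forecast* of $m$ after the string $v$ is

$$p(v)=\frac{\xi(v1)}{\xi(v0)+\xi(v1)},\qquad \xi(v)=\sum_{y\succeq v}m(y),\tag{2}$$

with $0/0=1/2$. The *redundancy* of $m$ on $x$ is

$$r(x)=\max\{0,\,-\log\xi(x)-K(x)\}.$$

For a universal prior, $r(x)=O(1)$. Applying (1) to $\xi(x)/(|x|+2)^2$ then gives

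$$K(x)=-\log\xi(x)+O(\log n).\tag{3}$$

A computable source $P$ is represented by the prior $P(y)/((|y|+1)(|y|+2))$, whose forecasts are the conditional probabilities of $P$.

A *loss* assigns a cost $\ell_v(q,a)\in[0,1]$ to the forecast $q\in[0,1]$ when the past is $v$ and the next bit is $a$. It is *proper* if, for all $v$ and $p$, the mean $(1-p)\ell_v(q,0)+p\ell_v(q,1)$ is minimized at $q=p$. The minimum is denoted $H_v(p)$. A forecaster $q(\cdot)$ incurs

$$L_q(y)=\sum_{t<|y|}\ell_{y^t}\bigl(q(y^t),y_{t+1}\bigr).$$

An *admissible family* specifies for each $n$, uniformly computably, a list of at most $n^c$ proper losses defined for $|v|<n$, each with Lipschitz constant at most $n^c$ in $q$. Here $c\ge1$ is fixed. For a family, $L_q(x)$ is a vector and $\|\cdot\|$ is the maximum norm. We write $L(x)$ for the loss of (2).

To count errors, put $\epsilon_t=1/(2\sqrt{t+2})$, and let $\phi_t(q)$ be $\frac12+(q-\frac12)/(2\epsilon_t)$ clipped to $[0,1]$, as in [1]. The predictor guesses 1 with probability $\phi_t(p(x^t))$. For a universal prior, we call its expected number of errors,

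$$\Pi(x)=\sum_{t<n}\bigl|x_{t+1}-\phi_t(p(x^t))\bigr|,\tag{4}$$

the *predictive complexity* of $x$. Consider the loss

$$\ell_v(q,a)=|a-\phi_t(q)|-2\epsilon_t\phi_t(q)(1-\phi_t(q)),\qquad t=|v|.\tag{5}$$

It is proper, since $u=\phi_t(p)$ minimizes $p(1-u)+(1-p)u-2\epsilon_tu(1-u)$ over $[0,1]$, and it is admissible. It differs from the error probability by at most $\epsilon_t/2$. Hence its total is $\Pi(x)+O(\sqrt n)$.

The following fact, proved in Appendix B, shows that invariance of $\Pi$ cannot come from agreement of the forecasts.

**Proposition 1:** There are two universal priors and arbitrarily long strings on which their forecasts differ by more than $0.4$ at no fewer than a fifth of the time instants.

## III. PREDICTION WITH A GROWING PRIOR

This section does not involve computability. A *measure* $\mu$ is a nonnegative function on the strings of length at most $n$. Put $\mu[v]=\sum_{y\succeq v}\mu(y)$, so that $\mu[\varnothing]$ is the total mass. Let $p_\mu$ be the forecaster (2) with $\mu[\cdot]$ in place of $\xi$, and let $L_\mu$ be its loss.

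**Theorem 1:** For every $c$ there is an integer $C_0$ with the following property. Let at most $n^c$ proper losses with Lipschitz constant at most $n^c$ be given. Let $\mu_1\le\mu_2\le\cdots\le\mu$ be measures with $\mu[\varnothing]\le1$. Then for every $\lambda\ge\ln n$,

$$\sum_{|x|=n}\sup_j\bigl\{\mu_j(x):\|L_{\mu_j}(x)-L_\mu(x)\|>\Delta(n,\lambda)\bigr\}\le e^{-\lambda},\tag{6}$$

where $\Delta(n,\lambda)=C_0\sqrt{n\lambda\log^3n}$.

Each string in (6) chooses its own stage $j$, and the number of stages is unrestricted. A union bound over stages is therefore unavailable. We begin with two elementary lemmas.

**Lemma 1:** Let $g_w(a)\in[-1,1]$ satisfy $\sum_a\mu[wa]g_w(a)\le0$ for all $w$. Fix $v$ and $B$. For $y\succeq v$, let $X(y)$ be the sum of $g_{y^t}(y_{t+1})$ over $|v|\le t<\min\{|v|+B,|y|\}$.

a) For $z\ge0$, $\ \mu\{y\succeq v:X(y)>z\}\le\mu[v]e^{-z^2/(2B)}$.

b) If $\beta\le\mu$ is a measure with $\beta[v]\ge\theta\mu[v]>0$, then the $\beta$-average of $X$ over the extensions of $v$ is at most $\sqrt{2B\ln(1/\theta)}$.

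By properness, the lemma applies to $g_w(a)=\ell_w(p_\mu(w),a)-\ell_w(q(w),a)$ for any forecaster $q$.

*Proof:* Draw an extension of $v$ according to $\mu$. The increments of $X$ have nonpositive conditional means. Hoeffding's lemma [17] gives $\sum_{y\succeq v}\mu(y)e^{\eta X(y)}\le\mu[v]e^{\eta^2B/2}$ for $\eta>0$. Markov's inequality yields a). By Jensen's inequality, the average in b) is at most $\eta^{-1}\ln(1/\theta)+\eta B/2$, and we optimize $\eta$. □

**Lemma 2:** Let $\ell$ be a continuous proper loss. Let $b(s)=(b_0(s),b_1(s))$, $u\le s\le u'$, be a continuous path with nonnegative, nondecreasing coordinates. Suppose that $q(s)=b_1(s)/(b_0(s)+b_1(s))$ extends continuously to $[u,u']$. Then

$$\sum_a\int_u^{u'}\ell(q(s),a)\,db_a(s)$$

depends only on $b(u)$ and $b(u')$.

*Proof:* Let $V(b)=\min_q\sum_ab_a\ell(q,a)$. For $s<s'$, put $d_a=b_a(s')-b_a(s)$. Properness gives

$$\sum_ad_a\ell(q(s'),a)\le V(b(s'))-V(b(s))\le\sum_ad_a\ell(q(s),a).$$

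Summing over finer and finer partitions shows that the integral equals $V(b(u'))-V(b(u))$. □

Lemma 2 is a continuous form of Hannan's argument [18]. It parallels the two-sided estimate [1, eq. (20)], by which a counting predictor does neither much worse nor better than the best constant. We shall apply it at every node of the tree of strings, with the arriving mass playing the role of the counts.

The next lemma is Theorem 1 for one loss, with a weaker dependence on $\lambda$.

**Lemma 3:** Let $1\le B\le n$, and fix one proper loss with Lipschitz constant at most $n^c$. Let $\mu_1\le\cdots\le\mu_J$ be measures on strings of length at most $B$, with $\mu_1(y)\ge e^{-5n}\mu_J[\varnothing]>0$ whenever $|y|=B$. There is $C_1=C_1(c)$ such that for $\lambda\ge\ln n$,

$$\sum_{|y|=B}\sup_j\bigl\{\mu_j(y):|L_{\mu_j}(y)-L_{\mu_J}(y)|>C_1\lambda\sqrt B\log n\bigr\}\le e^{-\lambda}\mu_J[\varnothing].$$

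*Proof:* Normalize so that $\mu_J[\varnothing]=1$. Put $\mu_0=0$ and interpolate linearly to real stages $s\in[0,J]$. For $s>0$, abbreviate $p_s=p_{\mu_s}$ and $L_s=L_{\mu_s}$. The forecasts are continuous in $s$ and constant on $(0,1]$. Define a random string $Y$ and its arrival stage $\sigma$ by

$$\Pr\{Y=y,\ \sigma\le s\}=\mu_s(y).$$

We first control the loss on $Y$ at stage $\sigma$, and then pass to all stages.

*Step 1: Quantizing the stages.* Let $T_s(v)=\mu_s[v0]+\mu_s[v1]$ if $|v|<B$, and $T_s(v)=\mu_s(v)$ if $|v|=B$. Put $\delta=1/(3n^{c+1})$. For $s\le s'$ we have $|p_{s'}(v)-p_s(v)|\le1-T_s(v)/T_{s'}(v)$. Therefore

$$T_{s'}(v)\le(1+\delta)^2T_s(v)\ \Longrightarrow\ |\ell_v(p_{s'}(v),a)-\ell_v(p_s(v),a)|\le1/n.\tag{7}$$

A *level* is a number $g=(1+\delta)^{-i}\ge e^{-5n}/4$, with integer $i\ge0$. Let $\tau(v,g)$ be the first stage, if any, at which $T_s(v)=g$. The stages $\tau(w,g)$ with $w\preceq v$ cut $(0,J]$ into intervals $(u,u']$, called the *cells* of $v$. Each string has at most $N=n^{O(1)}$ cells, and they refine the cells of its prefixes.

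Within a cell of $v$, either $T_s(v)$ varies by a factor of at most $1+\delta$, or it does not exceed the lowest level. In the latter case $s\le1$ and the forecast is constant. In both cases the loss at $v$ varies by at most $1/n$.

Let $\mathcal F_t$ be generated by $Y^t$ and the cell of $Y^t$ containing $\sigma$, where $Y^t=Y$ if $|Y|<t$. These fields form a filtration. If $Y^t=v$ has length $t$, let $\theta_t$ be the probability of that cell given $Y\succeq v$. Otherwise let $\theta_t=1$. Then

$$\Pr\{\theta_t<z\}\le Nz.\tag{8}$$

*Step 2: The conditional drift.* Fix $b\le B$. For $t<\min\{b,|Y|\}$ put

$$D_t=\ell_{Y^t}(p_\sigma(Y^t),Y_{t+1})-\ell_{Y^t}(p_J(Y^t),Y_{t+1}),$$

and put $D_t=0$ otherwise. For an interval $I$ of integers with first element $t(I)$, let $A_I=E[\sum_{t\in I}D_t\mid\mathcal F_{t(I)}]$. We claim that

$$|A_I|\le\sqrt{2|I|\bigl(1+\ln(1/\theta_{t(I)})\bigr)}.\tag{9}$$

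If $|Y|<t(I)$, then $A_I=0$. Otherwise we are conditioning on $Y\succeq v$ and $\sigma\in(u,u']$. Put $\beta=\mu_{u'}-\mu_u$, so that $\theta=\theta_{t(I)}=\beta[v]/\mu_J[v]$. Apart from the factor $1/\beta[v]$, the conditional mean of the loss of $p_\sigma$ at a node $w\succeq v$ is

$$\sum_a\int_u^{u'}\ell_w(p_s(w),a)\,d\mu_s[wa].$$

By Lemma 2, at every node we may replace the path $\mu_s$ by the segment $\mu_u+z\beta$, $0\le z\le1$. Thus $A_I=\int_0^1e(z)\,dz$. Here $e(z)$ is the $\beta$-average, over extensions of $v$, of the loss of $p_{\mu_u+z\beta}$ minus that of $p_J$ on the steps in $I\cap[0,b)$.

Apply Lemma 1b) to $\beta\le\mu_J$, and then to $z\beta\le\mu_u+z\beta$. This gives

$$-\sqrt{2|I|\ln(1/\theta)}\le e(z)\le\sqrt{2|I|\ln(1/(z\theta))}.$$

Integration and Jensen's inequality prove (9).

*Step 3: Concentration at the arrival stage.* We use a dyadic martingale decomposition, in the manner of Peligrad and Utev [19]. Let $2^k$ be the least power of two that is at least $B$. Let $I$ range over the dyadic subintervals of $[0,2^k)$, and let $I'$ be the right half of $I$. Telescoping gives

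$$\sum_tD_t=A_{[0,2^k)}+\sum_t\bigl(D_t-E[D_t\mid\mathcal F_t]\bigr)+\sum_{|I|\ge2}\bigl(A_{I'}-E[A_{I'}\mid\mathcal F_{t(I)}]\bigr).\tag{10}$$

Fix $\Lambda\ge1$ and make two changes on the right. First replace $D_t$ by $E[D_t\mid\mathcal F_{t+1}]$ in the middle sum. By Step 1, this changes the sum by at most 1. Next replace every $A_I$, also inside the expectations, by

$$\tilde A_I=A_I\,\mathbf 1\{\theta_{t(I)}\ge e^{-\Lambda}\}.$$

Since $|A_I|\le B$, (8) bounds the mean absolute change by $4B^2Ne^{-\Lambda}$. The same number bounds the probability that this change exceeds 1.

By (9), $|\tilde A_I|\le2\sqrt{|I|\Lambda}$, so the first term is now at most $3\Lambda\sqrt B$ in absolute value. The middle sum is a martingale. So is the part of the last sum belonging to any one size $|I|$. That part has $2^k/|I|$ increments, each conditionally confined to an interval of length $2\sqrt{2|I|\Lambda}$. By the Hoeffding–Azuma inequality, each of these $k+1$ martingales exceeds $3\Lambda\sqrt B$ in absolute value with probability at most $2e^{-\Lambda}$.

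Put $\Delta_1=3(k+2)\Lambda\sqrt B+2$. Let $\mathcal E$ be the event that $|L_\sigma(v)-L_J(v)|>\Delta_1$ for some $v\preceq Y$. A union bound over $b$ gives

$$\Pr(\mathcal E)\le n^{O(1)}e^{-\Lambda}.\tag{11}$$

*Step 4: All stages.* Suppose that $|y|=B$, $j\ge1$, and $|L_j(y)-L_J(y)|>2\Delta_1+2$. Let $u_0<j$ be the last stage at which $T_{u_0}(v)=T_j(v)/(1+\delta)^2$ for some $v\preceq y$. Fix such a $v$, and choose a level $g$ with

$$T_{u_0}(v)<g\le T_j(v)/(1+\delta).$$

Put $u=\tau(v,g)$ and $u'=\tau(v,(1+\delta)g)$. These stages depend only on $(v,g)$, and $u_0<u<u'\le j$. By the choice of $u_0$, (7) applies at every proper prefix of $y$, between any $s\in[u,j]$ and $j$. Also $\mu_j(y)\le2\mu_u(y)$. We charge $2\mu_u(y)$ to the pair $(v,g)$, using one maximizing $j$ for each $y$.

Call $(v,g)$ *bad* if $|L_s(v)-L_J(v)|>\Delta_1$ for all $s\in(u,u']$. A bad pair is charged at most $2T_u(v)=2g$. The event that $Y$ is counted in $T(v)$ and $\sigma\in(u,u']$ has probability $\delta g$ and lies in $\mathcal E$. These events are disjoint for distinct pairs with the same $|v|$. Hence all bad pairs together are charged at most $2(B+1)\Pr(\mathcal E)/\delta$.

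If $(v,g)$ is not bad, then (7) gives $|L_j(v)-L_J(v)|\le\Delta_1+1$. By (7) again, the losses of $p_u$ and $p_J$ on the part of $y$ after $v$ differ by more than $\Delta_1$. Apply Lemma 1a) to $\mu_u$ or to $\mu_J\ge\mu_u$, according to the sign. The pair is charged at most $4\mu_J[v]e^{-\Lambda}$.

Since $\sum_v\mu_J[v]\le B+1$ and there are $n^{O(1)}$ levels, (11) shows that the total charge is $n^{O(1)}e^{-\Lambda}$. Taking $\Lambda$ to be a large constant multiple of $\lambda$ completes the proof. □

Theorem 1 follows by applying Lemma 3 to consecutive blocks. The details are in Appendix A.

## IV. THE INVARIANCE THEOREM

Every prior $m$ is the limit of a computable nondecreasing sequence of finitely supported rational functions $m_j$. Let $\xi_j$ and $L_j$ be formed from $m_j$. For a given $n$, move the mass of every longer string to its prefix of length $n$. This preserves the first $n$ forecasts, and produces measures with $\mu_j(x)=\xi_j(x)$ and $\mu(x)=\xi(x)$ for $|x|=n$. Section III thus applies to priors.

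**Theorem 2:** Let $m$ and $m'$ be priors, and fix an admissible family. For every $x$ on which both have redundancy at most $r<\infty$,

$$\|L(x)-L'(x)\|=O\Bigl(\sqrt{n(r+\log n)\log^3n}\Bigr).\tag{12}$$

In particular, for two universal priors and every $x$,

$$|\Pi(x)-\Pi'(x)|=O(\sqrt n\log^2n).\tag{13}$$

*Proof:* For each integer $\lambda>4\ln n$, define

$$w_\lambda(x)=\sup_j\bigl\{\min(\xi_j(x),\xi_j'(x)):\|L_j(x)-L_j'(x)\|>3\Delta(n,\lambda)\bigr\}.$$

This function refers only to finite stages, so it is lower semicomputable. Whenever its condition holds, one of

$$\|L_j(x)-L(x)\|,\qquad\|L'_j(x)-L'(x)\|,\qquad\|L(x)-L'(x)\|$$

exceeds $\Delta=\Delta(n,\lambda)$. By Theorem 1, each of the first two cases contributes at most $e^{-\lambda}$ to $\sum_{|x|=n}w_\lambda(x)$. In the third case, apply Lemma 1a) in each coordinate to the prior with the larger loss. The contribution is at most $2n^ce^{-\Delta^2/(2n)}\le e^{-\lambda}$, enlarging $C_0$ if necessary.

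Consequently, $w=\sum_{\lambda>4\ln n}e^{\lambda/2}w_\lambda$ has sum $O(n^{-2})$ over the strings of length $n$. It therefore satisfies (1).

Now suppose that $\|L(x)-L'(x)\|>3\Delta(n,\lambda)$. Since $\xi(x)$ and $\xi'(x)$ are positive, the forecasts along $x$ converge as $j\to\infty$. Hence

$$w_\lambda(x)=\min(\xi(x),\xi'(x))\ge2^{-r-K(x)}.$$

By (1), $e^{\lambda/2}=O(2^r)$. This is false for a suitable $\lambda=O(r+\log n)$, which proves (12). The loss (5) gives (13). □

Two comments may be helpful.

1) Neither prior in (12) needs to be universal. If one is universal and the other represents a computable source that compresses $x$ well, then $\Pi(x)$ is close to the number of errors of an observer who knows that source. No such source is needed for (13).

2) The order $\sqrt{nr}$ is optimal up to logarithmic factors. Let $x$ have maximal complexity among the strings with a fraction $\frac12+\alpha$ of ones. The fair-coin prior has redundancy $O(n\alpha^2+\log n)$ on $x$ and makes $n/2$ expected errors. By Theorem 4 below, $\Pi(x)\le n/2-n\alpha+O(\sqrt n\log^2n)$.

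## V. FROM MOST SEQUENCES TO EVERY SEQUENCE

From now on $m$ is universal. Given an admissible family, define the *profile* $Z(x)=(-\log\xi(x),L(x))$. For a set of strings of equal length, $\xi\{\cdot\}$ denotes the sum of $\xi$ over the set.

**Theorem 3:** Let $F(x,z)$ be real valued, 1-Lipschitz in $z$ for the maximum norm, and lower semicomputable for rational $z$. If

$$\xi\{x:|x|=n,\ F(x,Z(x))>0\}=O(n^{-3}),\tag{14}$$

then there is a constant $C$ such that $F(x,Z(x))\le C\sqrt n\log^2n$ for every $x$.

*Proof:* Put $\Delta=\Delta(n,3\ln n)$, which we may assume is at least $3\log n$. For $\xi_j(x)>0$, let $Z_j(x)$ be the profile at stage $j$. The function

$$w(x)=\sup_j\{\xi_j(x):F(x,Z_j(x))>\Delta\}$$

is lower semicomputable. Suppose its condition holds while $F(x,Z(x))\le0$. Then $\|Z_j(x)-Z(x)\|>\Delta$, so either $\xi_j(x)<n^{-3}\xi(x)$ or $\|L_j(x)-L(x)\|>\Delta$. Theorem 1 and (14) therefore give $\sum_{|x|=n}w(x)=O(n^{-3})$.

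By (1) and universality, $|x|\,w(x)=O(\xi(x))$. If $F(x,Z(x))>\Delta$, then $w(x)=\xi(x)$, and so $|x|=O(1)$. These finitely many strings are absorbed in $C$. □

Theorem 3 resembles Levin's theorem that some measure makes every sequence random [20]. Here the prior is given in advance, and the conclusion is restricted to tests based on the profile.

**Theorem 4:** Fix an admissible family. Let $f$ be any partial recursive forecaster with rational values that is defined on the proper prefixes of $x$. Let $K(f)$ be the least complexity of an index of $f$. For every loss in the family,

$$L(x)\le L_f(x)+\sqrt{2nK(f)\ln2}+O(\sqrt n\log^2n),\tag{15}$$

uniformly in $x$ and $f$.

*Proof:* Let $z_i$ be the coordinate of the $i$th loss. Define

$$F(x,z)=\max\Bigl\{0,\ \sup_{i,f}\Bigl[z_i-L^i_f(x)-\sqrt{2n\bigl(K(f)\ln2+(c+3)\ln n\bigr)}\Bigr]\Bigr\},$$

where $f$ ranges over the forecasters in the statement. This function is lower semicomputable and 1-Lipschitz. Extend each $f$ arbitrarily to a total forecaster. By Lemma 1a), the pair $(i,f)$ makes $F(x,Z(x))$ positive on a set of $\xi$-mass at most $2^{-K(f)}n^{-c-3}$. Kraft's inequality gives (14), and Theorem 3 applies. □

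An $S$-state predictor has $K(f)=O(S\log S)$ for $S\ge2$. Let $\pi_S(x)$ be the $S$-state predictability of [1], that is, the least error frequency of such a predictor on $x$. Then, for all $x$ and $S\ge 2$,

$$\frac{\Pi(x)}n\le\pi_S(x)+O\Bigl(\sqrt{\frac{S\log S}n}+\frac{\log^2n}{\sqrt n}\Bigr).\tag{16}$$

Thus the asymptotic error frequency on any infinite sequence is at most its FS predictability. Since losses may depend on the past, (15) also covers prediction at computably selected time instants.

## VI. PREDICTIVE COMPLEXITY AND KOLMOGOROV COMPLEXITY

For a stationary source, the entropy rate and the predictability are averages of two different functions of the conditional probability of the next bit. We show that every individual sequence has the same structure. Let $h$ be the binary entropy function.

**Theorem 5:** For every $x$ there is a probability distribution $\nu_x$ on $[0,1]$ such that

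$$K(x)=n\int h(p)\,d\nu_x(p)+O(\sqrt n\log^2n),\tag{17}$$

$$\Pi(x)=n\int\min(p,1-p)\,d\nu_x(p)+O(\sqrt n\log^2n),\tag{18}$$

$$L(x)=n\int H(p)\,d\nu_x(p)+O(\sqrt n\log^2n).\tag{19}$$

Equation (19) holds uniformly over all proper losses, computable or not, that do not depend on the past and have Lipschitz constant at most $n$.

*Proof:* For $0\le\gamma\le1$, define the proper threshold loss

$$\ell^\gamma(q,0)=\gamma\,\mathbf 1\{q>\gamma\},\qquad\ell^\gamma(q,1)=(1-\gamma)\,\mathbf 1\{q\le\gamma\}.$$

Take the admissible family consisting of the loss (5), the loss $\ell(q,a)=a$, and the averages of $\ell^\gamma$ over each interval $[(i-1)/n^2,i/n^2]$, $1\le i\le n^2$.

Define a vector $\mathbf H(p)$, indexed like the profile. Its coordinate for $-\log\xi$ is $h(p)$, its coordinate for (5) is $\min(p,1-p)$, and each other coordinate is the function $H(p)$ of the corresponding loss. We claim that, outside a set of $\xi$-mass $O(n^{-3})$,

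$$\Bigl\|Z(x)-\sum_{t<n}\mathbf H(p(x^t))\Bigr\|\le C\sqrt{n\log^3n}\tag{20}$$

for a suitable integer $C$. For the loss coordinates, this follows from Lemma 1a), applied to both signs of the centered loss, and a union bound. For (5) we also use $\sum_{t<n}\epsilon_t=O(\sqrt n)$.

For the first coordinate, clip the forecasts to $[1/n,1-1/n]$. Let $Q$ be the probability distribution on $\{0,1\}^n$ with these clipped conditional probabilities. Always $Q(x)\ge(1-1/n)^n\xi(x)$, while $\xi\{Q>n^3\xi\}\le n^{-3}$. So it suffices to treat $-\log Q(x)$. Its increments lie in $[0,\log n]$, and their means under the unclipped forecasts are $h(p(x^t))+O(1/n)$. Lemma 1a), applied after division by $\log n$, completes the proof of (20).

Let $\mathcal C_n$ be the convex hull of the curve $n\mathbf H(p)$, $0\le p\le1$. It contains the sum in (20). Apply Theorem 3 to the computable function

$$F(x,z)=\operatorname{dist}(z,\mathcal C_n)-C\sqrt{n\log^3n}.$$

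Every profile is then within $O(\sqrt n\log^2n)$ of a point $n\int\mathbf H\,d\nu_x$. With (3), this gives (17) and (18), as well as (19) for the past-independent members of the family.

For a general loss we use the threshold representation [21]. By properness, $\ell(q,0)-\ell(q,1)$ is nondecreasing. Its derivative $\omega$ satisfies $0\le\omega\le2n$ and $\int\omega\le2$. Properness also gives $\partial_q\ell(q,0)=q\,\omega(q)$ almost everywhere, so

$$\ell(q,a)=(1-a)\ell(0,0)+a\ell(1,1)+\int_0^1\ell^\gamma(q,a)\,\omega(\gamma)\,d\gamma.$$

Replacing $\omega$ by its averages on the $n^2$ intervals changes $\ell$ by $O(1/n)$. What remains is a constant plus a linear combination of members of the family, with coefficients of absolute sum at most 3. Both $L(x)$ and $H(p)=(1-p)\ell(p,0)+p\ell(p,1)$ are linear in $\ell$, and (19) follows. □

The distribution $\nu_x$ is asymptotically unique and independent of the machine. Indeed, for the concave function $H(q)=-q^k$, the loss

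$$H(q)+(a-q)H'(q)\tag{21}$$

is proper, and is admissible after an affine rescaling. By (19) and Theorem 2, each fixed moment of $\nu_x$ is determined by $x$ up to $O(\log^2n/\sqrt n)$. For stationary data, $\nu_x$ has the expected limit.

**Corollary 1:** Let $(X_t)$ be a two-sided stationary ergodic binary process, not necessarily computable. Let $\nu$ be the law of $\Pr\{X_1=1\mid X_0,X_{-1},\ldots\}$. Almost surely, $\nu_{X_1\cdots X_n}$ converges weakly to $\nu$, and $\Pi(X_1\cdots X_n)/n$ converges to the predictability $\int\min(p,1-p)\,d\nu$.

*Proof:* Fix a rescaled loss (21). Given the infinite past, the mean loss of any forecast is at least $H$ evaluated at the true conditional probability. The strong law for bounded martingale differences and the ergodic theorem give $\liminf L/n\ge\int H\,d\nu$.

Conversely, apply Theorem 4 and the ergodic theorem to all Markov forecasters of order $d$ with rational values. This gives

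$$\limsup L/n\le E\,H\bigl(\Pr\{X_1=1\mid X_0,\ldots,X_{1-d}\}\bigr).$$

The right side tends to $\int H\,d\nu$ as $d\to\infty$, by martingale convergence. By (19), all moments converge almost surely. The last assertion follows from (18). □

Theorem 5 also determines how the two complexities are related. Since $h(p)\ge2\min(p,1-p)$ and $h$ is concave, the point $(K(x)/n,\Pi(x)/n)$ lies within $O(\log^2n/\sqrt n)$ of the region

$$\{(\rho,\pi):0\le\rho\le1,\ h^{-1}(\rho)\le\pi\le\rho/2\}.\tag{22}$$

This region was found in [1] for FS machines, and by Fortnow and Lutz [22] for feasible prediction of sets of infinite sequences. Here it governs each finite string. All of it is approached. The region is the convex hull of the curve $(h(p),p)$, $0\le p\le\frac12$, and typical strings of independent bits with periodic rational biases approach any point of this hull, by Theorem 2. Predictive complexity is thus not a function of Kolmogorov complexity, as anticipated in [1].

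Invariance further allows the description length to be divided among the positions of a string. Split $-\log Q(x)$, from the proof of Theorem 5, into the contributions of the odd and the even bits. After division by $\log n$, these are admissible losses. By Theorem 2, each contribution is machine independent up to $O(\sqrt n\log^3n)$. By (17) and (19), their sum is $K(x)$ to the same accuracy. In contrast, if the two contributions are defined by shortest online programs, Bauwens [23] showed that their sum can exceed $K(x)$ by a term linear in $n$.

We do not know whether the logarithmic factors in (13) can be removed. It would also be interesting to find a counterpart of Theorem 2 for time-bounded machines.

## APPENDIX A

*Proof of Theorem 1:* It suffices to treat one loss, since replacing $\lambda$ by $(c+1)\lambda$ absorbs a union bound over the family. We may assume $\lambda\le n$, since otherwise $\Delta(n,\lambda)\ge n$. By monotone convergence, we may assume that the sequence is finite, with $\mu_J=\mu$.

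Pairs $(x,j)$ with $\mu_j(x)<8^{-n}$ contribute at most $4^{-n}\le e^{-\lambda}/2$ to (6). Now add mass $64^{-n}$ to every string of length $n$, at every stage. For the remaining pairs, this changes each forecast along $x$, at stages $j$ and $J$, by at most $4^{-n}$. The total losses change by $O(1)$. It is therefore enough to prove the bound $e^{-\lambda}/2$ for the new measures, whose total mass is at most 2.

Divide time into blocks of length $B=\lceil n\ln n/\lambda\rceil$, the last possibly shorter. Consider a block leading from a string $v$ to an extension $w$. Let $d_j(w)$ be the absolute difference between the losses of $p_j$ and $p_J$ on this block. Put

$$R_j(w)=\sqrt{\mu_j[w]\,\mu_J[w]},\qquad\Delta_0=(4C_1+4)\sqrt B\log n.$$

The Cauchy–Schwarz inequality gives $\sum_wR_s(w)\le R_s(v)$. We claim that for each integer $1\le s\le J$ and each $\kappa\ge\ln n$,

$$\sum_w\sup\{R_j(w):j\le s,\ d_j(w)>\kappa\Delta_0\}\le3e^{-2\kappa}R_s(v).\tag{A.1}$$

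If $d_j(w)>\kappa\Delta_0$, there are two possibilities.

The first is that the block losses of $p_j$ and $p_s$ differ by more than $4C_1\kappa\sqrt B\log n$. Apply Lemma 3 to $\mu_1,\ldots,\mu_s$, restricted to the extensions of $v$ and truncated at the end of the block. The added mass ensures its hypothesis. The suprema of the corresponding $\mu_j[w]$ sum to at most $e^{-4\kappa}\mu_s[v]$. By Cauchy–Schwarz, the contribution to (A.1) is at most $e^{-2\kappa}R_s(v)$.

The second is that the block losses of $p_s$ and $p_J$ differ by more than $\sqrt{8\kappa B}$. According to the sign, Lemma 1a) bounds the relative $\mu_s$-mass or $\mu_J$-mass of these $w$ by $e^{-4\kappa}$. Since $R_j\le R_s$, Cauchy–Schwarz bounds the contribution of each sign by $e^{-2\kappa}R_s(v)$. This proves (A.1).

Let $\kappa_0=\lceil\ln n\rceil$. Summing over integers, give the block the weight

$$W_j(w)=1+\sum_{\kappa\ge\kappa_0}e^\kappa\,\mathbf 1\{d_j(w)>\kappa\Delta_0\}.$$

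Then

$$d_j(w)\le\Delta_0\bigl(\kappa_0+1+\ln W_j(w)\bigr).\tag{A.2}$$

For $v$ at a block boundary, define

$$G_s(v)=\sum_{x\succeq v,\ |x|=n}\ \max_{j\le s}\ R_j(x)\prod W_j,$$

where the product runs over the blocks of $x$ after $v$. We show by induction that $G_s(v)\le(1+5/n)^bR_s(v)$ for all $s$ when $b$ blocks remain.

For $b=0$ there is equality. For the induction step, let $s(w,\kappa)$ be the last $j\le s$ with $d_j(w)>\kappa\Delta_0$. Omitting the terms for which there is no such $j$,

$$G_s(v)\le\sum_wG_s(w)+\sum_{\kappa\ge\kappa_0}e^\kappa\sum_wG_{s(w,\kappa)}(w).$$

By the induction hypothesis and (A.1), the right side is at most

$$(1+5/n)^{b-1}R_s(v)\Bigl(1+3\sum_{\kappa\ge\kappa_0}e^{-\kappa}\Bigr)\le(1+5/n)^bR_s(v).$$

In particular, $G_J(\varnothing)\le2e^5$. Since $\mu_j(x)\le R_j(x)$, the pairs $(x,j)$ with $\sum\ln W_j>\lambda+7$ contribute at most $2e^{-\lambda-2}<e^{-\lambda}/2$. For every other pair, (A.2) bounds the total difference in loss by

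$$\Delta_0\bigl(\lceil n/B\rceil(\kappa_0+1)+\lambda+7\bigr)=O(\Delta_0\lambda)=O\bigl(\sqrt{n\lambda\log^3n}\bigr).$$

This proves the theorem. □

## APPENDIX B

*Proof of Proposition 1:* We adapt the lexicographic construction of Hutter and Muchnik [5]. Fix a universal prior $m$, and consider the prefix-free set of roots $u_{i,k}=0^i10^k1$, $i,k\ge1$. Call $u_{i,k}$ *open* if $\xi(u_{i,k'})>2^{-i}/100$ for all $k'<k$. This property is recursively enumerable. Since the $\xi$-masses of the roots sum to at most 1, each $i$ has a last open root, and the numbers $2^{-i}$ sum to at most 101 over all open roots.

For an open root $u=u_{i,k}$, put $N=|u|^2$. Call $y\in\{0,1\}^N$ *spoiled* if $\xi(uy^t)>2^{-i-t}/50$ for some $t\le N$. Set $w''(uy)=2^{-i-N}$ for every $y$ of length $N$. Set $w'(uy)=2^{-i-N}$ if all lexicographic predecessors of $y$ are spoiled. Elsewhere let both functions vanish. Then $m'=(m+w')/102$ and $m''=(m+w'')/102$ are universal priors.

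Let $u$ be the last open root for $i$. Since $\xi(u)\le2^{-i}/100$, summing over minimal spoiling prefixes shows that at most half of the strings $y$ are spoiled. Let $y$ be the first unspoiled one. Then $m(uy)\le2^{-N}$, so $K(y)\ge N-O(\sqrt N)$. Strings with fewer than $0.24N$ occurrences of 01 form an exponentially small, decidable subset of $\{0,1\}^N$. For large $i$, therefore, $y$ has at least $0.24N\ge|uy|/5$ such occurrences.

Suppose $y_{t+1}y_{t+2}=01$, and measure mass in units of $2^{-i-t}$. The prior $m$ puts at most $1/50$ on the extensions of $uy^t$. The function $w'$ puts at least $1/4$ on the extensions of $uy^t0$ and nothing on those of $uy^t1$. The function $w''$ puts $1/2$ on each. Hence $p'(uy^t)\le0.08$ and $p''(uy^t)\ge0.49$. □
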